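# MLR⁺: Sharp Risk Estimation by Muddling for Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The *risk curve* of a regularized estimator gives its prediction error at each level of regularization. Lounici, Meziani and Riu (2022) showed that their **Muddling Labels for Regularization** (MLR) loss recovers the risk curve of Ridge regression with vanishing relative error. Their theorem needs a flat design spectrum, sub-Gaussian noise and an intermediate Signal-to-Noise Ratio (SNR). We give a necessary and sufficient condition for this property, for arbitrary designs of growing rank and noise with finite variance. The condition holds only where Ridge is asymptotically no better than least squares.

We then propose **MLR⁺**, which muddles residuals and adds one term to the loss. Under four moments, it recovers the whole curve with relative error $O(\delta)$, where $\delta=(\sigma^2/R^*)\sqrt{rn/(n-r)}$. Here $n$ is the sample size, $r$ the rank, $\sigma^2$ the noise variance and $R^*$ the minimal risk. Under Gaussian noise, we prove that no estimator is locally uniformly consistent unless $\delta\to0$. When $\delta\to0$ and Ridge beats least squares by a diverging factor, one permutation attains the exact local minimax error $(1+o(1))\sqrt2\,\delta$.

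## 1 Introduction

Measuring generalization without a validation set matters most when data are scarce. The **MLR loss** (Lounici et al., 2021) attempts this by comparing the fit to the true labels with the fit to permuted labels. It drives the AdaCap training scheme (Lounici et al., 2022; Belucci et al., 2025). Permuted responses were used earlier to measure optimism by Tibshirani and Knight (1999) and Magdon-Ismail (2010).

To our knowledge, the only guarantee for MLR is Theorem 2.1 of Lounici et al. (2022). It assumes that $X^\top X/n$ is a projection of rank $r$ and that the signal energy $S=\|X\beta^*\|^2$ satisfies $r\sigma^2\ll S\ll n\sigma^2$. It concludes that a shift of MLR equals $(1+o(1))$ times the Ridge risk, for all penalties above a threshold. We strengthen this theorem in three steps.

First, we **characterize when MLR estimates the risk**, for arbitrary designs and over all penalties (Theorem 2.1). For Gaussian noise we also find the exact order of the error.

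Second, we **remove the SNR window** by modifying the loss (Theorem 3.1). For a flat spectrum with $r\le n/2$ and $r\to\infty$, the condition $r\sigma^2\ll S\ll n\sigma^2$ becomes $S\gg\sqrt r\,\sigma^2$, with no upper limit.

Third, we show that **no method can enlarge the new range** (Theorem 4.1). The lower bound holds near each individual signal, for each design, and identifies the leading constant when regularization helps substantially.

MLR⁺ is a randomized form of the $C_L$ criterion of Mallows (1973). Randomized traces go back to Hutchinson (1989) and Girard (1991). Permuting residuals and multiplying them by random signs are classical devices (Freedman and Lane, 1983; Wu, 1986). Li (1986) and Kneip (1994) analyzed tuning by $C_L$ under Gaussian or light-tailed noise. Beran and Dümbgen (1998) bounded the absolute error of estimated risks uniformly over shrinkage families. Bellec and Zhang (2021) computed the mean squared error of Stein's risk estimate for a fixed estimator under Gaussian noise of known variance. Results on generalized cross-validation (Patil et al., 2021; Misiakiewicz and Saeed, 2024) concern the test error under distributional assumptions on the features.

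Worst-case barriers of order $\sqrt r\,\sigma^2$ are known from confidence sets and testing (Li, 1989; Ingster and Suslina, 2003), and our lower bound borrows their randomly perturbed signals. We are not aware of an earlier result, for any estimator, that determines the local minimax relative error of the risk curve for arbitrary designs and unknown variance.

## 2 The MLR loss

**Setting.** We observe $Y=\mu+\xi\in\mathbb R^n$, where $\mu=X\beta^*\ne0$ and $X$ is any deterministic matrix of rank $r$. The $\xi_i$ are i.i.d. and centered, with unknown variance $\sigma^2>0$. Let $P$ be the projection onto the column space of $X$, and set
$$H_\lambda=X(X^\top X+\lambda I)^{-1}X^\top,\qquad H_0=P,\qquad H_\infty=0,\qquad G_\lambda=P-H_\lambda .$$
The loss and the risk of Ridge are
$$L(\lambda)=\|H_\lambda Y-\mu\|^2,\qquad R(\lambda)=\mathbb EL(\lambda)=\|G_\lambda\mu\|^2+\sigma^2\|H_\lambda\|_F^2 .$$
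Write $R^*=\min_\lambda R(\lambda)>0$. The ratio $\rho=R^*/(r\sigma^2)\in(0,1]$ compares the best Ridge model with least squares. We measure an estimate $F$ of the risk curve by
$$\mathrm{Err}(F)=\sup_{\lambda\in[0,\infty]}\left|\frac{F(\lambda)}{R(\lambda)}-1\right| .$$
Throughout, $C$ denotes an absolute constant that may change from line to line.

**Random permutations.** Let $\pi$ be a uniform permutation independent of $\xi$, and write $v_\pi=(v_{\pi(i)})_{i\le n}$. With squared error,
$$\mathrm{MLR}(\lambda)=\|Y-H_\lambda Y\|^2-\|Y_\pi-H_\lambda Y_\pi\|^2 .$$
The statistic analyzed by Lounici et al. (2022, Appendix A.2) is
$$M(\lambda)=\|G_\lambda Y\|^2-\|G_\lambda Y_\pi\|^2+\|PY_\pi\|^2=\mathrm{MLR}(\lambda)+\|PY\|^2. \tag{1}$$
Their proof measures residuals inside the column space, so their shift appears as $\|PY_\pi\|^2$. The second equality in (1) follows from $\|Y_\pi\|=\|Y\|$.

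**When MLR estimates the risk.** Define
$$\alpha=\sup_\lambda\frac{\sigma^2(r-\|H_\lambda\|_F^2)}{R(\lambda)},\qquad \gamma_\pi=\frac{\|P\mu_\pi\|^2}{r\sigma^2},\qquad \gamma=\mathbb E\gamma_\pi .$$
With $\bar\xi=\xi_1/\sigma$, define the rate
$$\omega_r=\inf_{t>0}\left\{\sqrt{\frac{1+\mathbb E[\bar\xi^4 1_{|\bar\xi|\le t}]}{r}}+\sqrt{\mathbb E[\bar\xi^2 1_{|\bar\xi|>t}]}\right\}.$$
For any fixed law of $\bar\xi$, we have $\omega_r\to0$ as $r\to\infty$. If $\kappa=\mathbb E\bar\xi^4$ is finite, then $\omega_r\le\sqrt{(1+\kappa)/r}$.

**Theorem 2.1.** *For every design and every signal:*

*(i)* $\ \max(\alpha,\gamma)\le\mathbb E\,\mathrm{Err}(M)\le\alpha+(1+\alpha)\big(\gamma+C(1+\sqrt\gamma)\,\omega_r\big).$

*(ii) For Gaussian noise, $\min\{1,\mathbb E\,\mathrm{Err}(M)\}$ is within absolute constant factors of $\min\{1,\alpha+\gamma+r^{-1/2}\}$.*

*(iii) Along any sequence of problems with $r\to\infty$ and a fixed law of $\bar\xi$, we have $\mathrm{Err}(M)\to0$ in probability if and only if $\alpha\to0$ and $\gamma_\pi\to0$ in probability.*

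**Corollary 2.2.** *Suppose the columns of $X$ are centered. Let $\chi$ be the ratio of the largest to the smallest nonzero eigenvalue of $X^\top X$, and let $q=S/(r\sigma^2)$. Then*
$$\gamma=\frac{S}{(n-1)\sigma^2},\qquad \alpha\ge\frac1q,\qquad\frac{\alpha}{1+\alpha}\le\frac{\chi}{\sqrt q},$$
*and $\alpha=(1+\sqrt{1+4q})/(2q)$ if $\chi=1$. In particular, for bounded $\chi$, a fixed law of $\bar\xi$ and $r\to\infty$,*
$$\mathbb E\,\mathrm{Err}(M)\to0\iff r\sigma^2\ll S\ll n\sigma^2 .$$

Both results are proved in Appendix A.1. Inside this window, for a centered flat design and Gaussian noise, the error has exact order
$$\sqrt{\frac{r\sigma^2}{S}}+\frac{S}{n\sigma^2}+\frac1{\sqrt r}.$$

The corollary makes explicit three hypotheses that are tacit in the earlier theorem. None can simply be dropped.

- *Growing rank.* For bounded $r$ and Gaussian noise, $M(0)/R(0)$ does not concentrate.
- *Centering.* A constant signal survives permutation, so that $\gamma_\pi=q$.
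- *Independence.* Noise equal to $0$ with probability $1/2$, and distributed as $N(0,2\sigma^2I)$ otherwise, is isotropic and sub-Gaussian. It gives $M(0)/R(0)=\gamma_\pi$ half of the time.

The definition of $\alpha$ implies $\rho\ge1/(1+\alpha)$. Hence **MLR recovers the risk curve only when least squares is already asymptotically optimal**. For a flat spectrum, (1) is even monotone in $\lambda$, so its minimum is reached at $0$ or $\infty$. To cover the cases where regularization helps, the loss has to change.

## 3 The MLR⁺ method to estimate the risk

**Two sources of bias.** Up to a constant, MLR adds the penalty $Y_\pi^\top(2H_\lambda-H_\lambda^2)Y_\pi$ to the training error. For centered features its mean is
$$\Big(\sigma^2+\frac S{n-1}\Big)\operatorname{tr}(2H_\lambda-H_\lambda^2).$$
The first factor contains the signal, which produces $\gamma$. The second is the shape of the *minimal* penalty of Arlot and Bach (2009), whereas unbiased risk estimation needs $2\operatorname{tr}H_\lambda$. This produces $\alpha$.

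**Muddling residuals.** Assume $m=n-r\ge1$. Let $e=(I-P)Y$ and $\hat\sigma^2=\|e\|^2/m$. Independently of the data, draw one uniform permutation $\pi$ and independent uniform signs $\varepsilon_i$. Set $Z_i=\sqrt{n/m}\,\varepsilon_ie_{\pi(i)}$ and define
$$\mathrm{MLR}^+(\lambda)=\|Y-H_\lambda Y\|^2-\|Z-H_\lambda Z\|^2+\|H_\lambda Z\|^2. \tag{2}$$
The first two terms are the MLR loss with $Z$ as muddled labels. The third is the energy of the predictions made from those labels.

Define the rate $\delta$ and the leverage imbalance $\ell\in[0,1]$ by
$$\delta=\frac{\sigma^2}{R^*}\sqrt{\frac{rn}{m}},\qquad \ell=\frac{n}{rm}\sum_{i=1}^n\Big(P_{ii}-\frac rn\Big)^2 .$$
Let $\Delta=\|\xi\|^2-n\hat\sigma^2$, a random variable that does not depend on $\lambda$.

**Theorem 3.1.** *Assume $\kappa=\mathbb E\bar\xi^4<\infty$. For every design with $r<n$ and every signal:*

*(i)* $\ \|\mathrm{Err}(\mathrm{MLR}^+-\Delta)\|_{L^2}+\|\mathrm{Err}(L)\|_{L^2}\le C\sqrt{\kappa\rho}\,\delta .$

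*(ii) The error over the whole curve satisfies*
$$\Big|\,\|\mathrm{Err}(\mathrm{MLR}^+)\|_{L^2}-\delta\sqrt{2+(\kappa-3)\ell}\,\Big|\le C\sqrt{\kappa\rho}\,\delta .$$
*In particular, $\|\mathrm{Err}(\mathrm{MLR}^+)\|_{L^2}\le C\sqrt\kappa\,\delta$.*

*(iii) Let $\hat\lambda$ minimize $\mathrm{MLR}^+$ and let $0<t<1$. With probability at least $1-C\kappa\rho\delta^2/t^2$,*
$$L(\hat\lambda)\le\Big(\frac{1+t}{1-t}\Big)^2\min_\lambda L(\lambda).$$

The proof is in Appendix A.2.

**Comments.**

- For a flat spectrum, $R^*=Sr\sigma^2/(S+r\sigma^2)$, so $\delta=\sqrt{rn/m}\,(\sigma^2/S+1/r)$. In the window of Corollary 2.2 this is asymptotic to $r^{-1/2}$. Both SNR terms in the error of MLR have disappeared.
- The bounds have no logarithmic factor, and no condition on eigenvalues or leverages.
- By (i), MLR⁺ also tracks the realized loss $L$. Suppose new features have second moment matrix $\Sigma$, with $(1-t)\Sigma\preceq X^\top X/n\preceq(1+t)\Sigma$. Then $L(\lambda)/n$ is within a factor $1\pm t$ of the out-of-sample excess risk, for all $\lambda$.
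- The theorems use only that the $H_\lambda$ share an eigenbasis and that their $r$ nontrivial eigenvalues decrease continuously from $1$ to $0$. They therefore also cover early-stopped gradient flow.

## 4 Optimality

In this section the noise is Gaussian. Fix any $(X,\beta^*,\sigma)$, with $\delta=\infty$ if $r=n$. For $0<\eta\le1/4$, consider the neighborhood
$$\mathcal N_\eta=\big\{(\beta',\sigma'):\ \|X(\beta'-\beta^*)\|^2\le\eta R^*,\ \ |\sigma'^2/\sigma^2-1|\le\eta\big\}.$$
For an estimator $F$, let $\mathcal E_\eta(F)$ be the supremum of $\|\mathrm{Err}(F)\|_{L^2}$ over $\mathcal N_\eta$. Here both the law of $Y$ and the target curve are those of $(\beta',\sigma')$. Let $\mathcal E_\eta=\inf_F\mathcal E_\eta(F)$. The infimum includes randomized estimators and estimators that know the center $(\beta^*,\sigma)$.

**Theorem 4.1.** *Let $c_*=\max\{(1-\sqrt\rho)^2-\rho r/n,\ \rho r/n\}$. Then*
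$$\mathcal E_\eta\ge\frac{(1-\eta)\,c_*}{(1+\sqrt{2\eta})^2}\Big(\frac1{2\delta^2}+\frac{160}{\eta^2}\Big)^{-1/2}-2\sqrt{\frac\eta r}.$$

**Corollary 4.2.** *Consider any sequence of problems with $r\to\infty$.*

*(i) Fix $\eta$. If $\delta\to0$, then $\mathcal E_\eta(\mathrm{MLR}^+)\to0$. If $\delta\not\to0$, then $\mathcal E_\eta\not\to0$.*

*(ii) If $\delta\ll\eta\ll1$ and $\limsup\rho<1$, then $\mathcal E_\eta\asymp\mathcal E_\eta(\mathrm{MLR}^+)\asymp\delta$.*

*(iii) If $\delta\ll\eta\ll1$ and $\rho\to0$, then*
$$\mathcal E_\eta\sim\mathcal E_\eta(\mathrm{MLR}^+)\sim\sqrt2\,\delta .$$

The proofs are in Appendix A.3.

**Main takeaway.** MLR⁺ is locally uniformly consistent whenever any estimator is. In regime (iii), further permutations, cross-validation and all other methods fail to improve even its leading constant. For a flat spectrum with $r\le n/2$, this regime is $\sqrt r\,\sigma^2\ll S\ll r\sigma^2$, which lies entirely outside the window where MLR works.

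## 5 Conclusion

We determined when the MLR loss estimates the Ridge risk curve. Muddling residuals and adding one term extends the guarantee to the largest possible range.

The exact constant is established only for $\rho\to0$. When $\rho\to1$, where tuning brings no first-order gain, we identify the consistency threshold but do not claim an optimal rate. The analysis concerns squared error, a well-specified model and fixed features. It does not cover features trained jointly with $\lambda$, as in AdaCap.

## Appendix A. The MLR and MLR⁺ losses

By scaling, take $\sigma=1$. We often omit the index $\lambda$. Let $\nu_j$ be the nonzero eigenvalues of $XX^\top$, with orthonormal eigenvectors $u_j$, so that
$$H_\lambda=\sum_{j=1}^r\frac{\nu_j}{\nu_j+\lambda}u_ju_j^\top .$$
Call $A_\lambda=\sum_ja_j(\lambda)u_ju_j^\top$ a *monotone path* if the $a_j$ are continuous and nonnegative on $[0,\infty]$, all monotone in the same direction, and all zero at one endpoint. The paths $H$, $H^2$, $G$, $G^2$ and $P-G^2$ are monotone.

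### A.1 Proof of Theorem 2.1 and Corollary 2.2

We rely on the following lemma, proved in Section A.4.

**Lemma A.1.** *Let $(A_\lambda)$ be a monotone path and $w$ a continuous function on $[0,\infty]$ with $w\ge w_0>0$. Let $x$ be a random vector in $\mathbb R^n$ with $\mathbb Ex_1^4\le k$.*

*(a) If the $x_i$ are i.i.d. and centered, and $v$ is a fixed vector with $\|A_\lambda v\|^2\le w(\lambda)$ for all $\lambda$, then*
$$\Big\|\sup_\lambda\frac{|\langle A_\lambda v,x\rangle|}{w(\lambda)}\Big\|_{L^2}\le \frac{Ck^{1/4}}{\sqrt{w_0}}.$$

*(b) If the $x_i$ are i.i.d. and centered, and $\|A_\lambda\|_F^2\le w(\lambda)$ for all $\lambda$, then*
$$\Big\|\sup_\lambda\frac{|x^\top A_\lambda x-(\mathbb Ex_1^2)\operatorname{tr}A_\lambda|}{w(\lambda)}\Big\|_{L^2}\le C\sqrt{\frac k{w_0}}.$$

*(c) If instead the law of $x$ is invariant under permutations and sign changes of coordinates, then (b) holds with $\|x\|^2/n$ in place of $\mathbb Ex_1^2$.*

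**Decomposition.** Put $D(\lambda)=\|G\mu\|^2+r$ and $A=P-G^2$. Then $D\ge R$ and $\sup_\lambda D/R=1+\alpha$. Expanding (1) gives
$$M=D+\mu_\pi^\top A\mu_\pi+W,\qquad 0\le\mu_\pi^\top A\mu_\pi\le r\gamma_\pi, \tag{3}$$
where
$$W=2\langle G^2\mu,\xi\rangle+2\langle A\mu_\pi,\xi_\pi\rangle+(\xi^\top G^2\xi-\operatorname{tr}G^2)+(\xi_\pi^\top A\xi_\pi-\operatorname{tr}A).$$
Given $\pi$, the vector $\xi_\pi$ has the law of $\xi$, so $\mathbb E[W\mid\pi]=0$. We claim that
$$\mathbb E\Big[\sup_\lambda|W|/D\ \Big|\ \pi\Big]\le C(1+\sqrt{\gamma_\pi})\,\omega_r. \tag{4}$$

**Proof of (4).** Fix $\pi$ and $t>0$. Let $k=1+\mathbb E[\xi_1^41_{|\xi_1|\le t}]$ and $\theta^2=\mathbb E[\xi_1^21_{|\xi_1|>t}]$. Write $\xi=\xi'+\xi''$, where $\xi_i'$ is $\xi_i1_{|\xi_i|\le t}$ minus its mean. Then
$$\mathbb E\xi_i'^2\le1,\qquad \mathbb E\xi_i'^4\le16k,\qquad \mathbb E\xi_i''^2\le\theta^2,\qquad |1-\mathbb E\xi_i'^2|\le2\theta .$$
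Define $W'$ like $W$, with $\xi'$ in place of $\xi$ and the traces multiplied by $\mathbb E\xi_1'^2$.

The quantities $\|G^2\mu\|^2$, $\|G^2\|_F^2$ and $\|A\|_F^2$ are at most $D$, and $\|A\mu_\pi\|^2\le\gamma_\pi D$. Lemma A.1(a,b), with $w=D$ and $w_0=r$, gives
$$\mathbb E\sup_\lambda|W'|/D\le C(1+\sqrt{\gamma_\pi})\sqrt{k/r}.$$
Since $G^2$ and $A$ lie between $0$ and $P$,
$$\begin{aligned}|W-W'|\le{}&2\|G\mu\|\,\|P\xi''\|+2\|P\mu_\pi\|\,\|P\xi''_\pi\|+2r\theta\\&+\|P\xi''\|\,\|P(\xi+\xi')\|+\|P\xi''_\pi\|\,\|P(\xi_\pi+\xi'_\pi)\|.\end{aligned}$$
Use $2\|G\mu\|/D\le r^{-1/2}$, $D\ge r$ and Cauchy–Schwarz. This gives $\mathbb E\sup_\lambda|W-W'|/D\le(7+2\sqrt{\gamma_\pi})\theta$. Taking the infimum over $t$ proves (4).

**Proof of (i).** By (3),
$$\mathrm{Err}(M)\le\alpha+(1+\alpha)\Big(\gamma_\pi+\sup_\lambda|W|/D\Big). \tag{5}$$
The upper bound follows from (4) and $\mathbb E\sqrt{\gamma_\pi}\le\sqrt\gamma$.

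Conversely, $\mathbb E\,\mathrm{Err}(M)\ge\sup_\lambda(\mathbb EM/R-1)$. This is at least $\alpha$ because $\mathbb EM\ge D$. At $\lambda=0$ we have $D=R=r$ and $A=P$, so it is also at least $\gamma$.

**Proof of (ii).** Given $\pi$, the variable $V=M(0)-r=\|PY_\pi\|^2-r$ is a Gaussian polynomial of degree two with variance at least $2r$. Such polynomials satisfy $\|V\|_{L^4}\le3\|V\|_{L^2}$ by hypercontractivity (Janson, 1997, Chapter 5). Hölder's inequality then gives $\|V\|_{L^1}\ge\|V\|_{L^2}/9$. Hence $\mathbb E\,\mathrm{Err}(M)\ge\sqrt2/(9\sqrt r)$. Combine this with (i) and $\omega_r\le2/\sqrt r$.

**Proof of (iii).** By (4), $\sup_\lambda|W|/D=(1+\sqrt{\gamma_\pi})\,o_P(1)$, so sufficiency follows from (5).

Suppose now that $\mathrm{Err}(M)=o_P(1)$. Evaluating (3) at $\lambda=0$ gives $\gamma_\pi\le(1+\sqrt{\gamma_\pi})\,o_P(1)$, hence $\gamma_\pi=o_P(1)$. By (3), $M/D\to1$ uniformly in probability. The same holds for $M/R$, so the deterministic quantity $\sup_\lambda D/R$ tends to $1$. ∎

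**Proof of Corollary 2.2.** Since $\mu$ is centered,
$$\mathbb E\mu_\pi\mu_\pi^\top=\frac S{n-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}n\Big).$$
Together with $P\mathbf 1=0$, this gives $\gamma$. Taking $\lambda=\infty$ gives $\alpha\ge1/q$.

Let $g=\min_j\lambda/(\nu_j+\lambda)$. On the column space, the eigenvalues of $G$ lie in $[g,\chi g]$. Thus $r-\|H\|_F^2\le2\chi gr$ and $D\ge r(qg^2+1)$, so
$$\frac\alpha{1+\alpha}=\sup_\lambda\frac{D-R}D\le\sup_{g\ge0}\frac{2\chi g}{qg^2+1}=\frac\chi{\sqrt q}.$$
If $\chi=1$, set $t=\lambda/\nu_1$. Then $\alpha=\sup_{t\ge0}(t^2+2t)/(qt^2+1)$, which is the positive root of $q\alpha^2-\alpha-1=0$. The final equivalence follows from Theorem 2.1(i). ∎

### A.2 Proof of Theorem 3.1

For a symmetric matrix $K$, write $Q(K)=\xi^\top K\xi-\operatorname{tr}K$. Expanding the square gives
$$\mathbb EQ(K)^2=2\|K\|_F^2+(\kappa-3)\sum_iK_{ii}^2\le2\kappa\|K\|_F^2. \tag{6}$$
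Since $\|Z\|^2=n\hat\sigma^2$, definition (2) reads
$$\mathrm{MLR}^+=\|G\mu+(I-H)\xi\|^2+2Z^\top HZ-n\hat\sigma^2 .$$
Using $(I-H)G=G^2$, we obtain
$$\begin{aligned}\mathrm{MLR}^+-\Delta-R={}&2\langle G^2\mu,\xi\rangle+Q(H^2)-2Q(H)\\&+2(Z^\top HZ-\hat\sigma^2\operatorname{tr}H)+2(\hat\sigma^2-1)\operatorname{tr}H,\end{aligned}\tag{7}$$
$$L-R=2\langle G^2\mu,\xi\rangle-2\langle G\mu,\xi\rangle+Q(H^2). \tag{8}$$

**Proof of (i).** We divide each term by $R$, take the supremum of its absolute value over $\lambda$, and bound the $L^2$ norm.

- The quantities $\|G\mu\|^2$, $\|G^2\mu\|^2$, $\|H\|_F^2$ and $\|H^2\|_F^2$ are at most $R$. Apply Lemma A.1(a,b) with $w=R$ and $w_0=R^*$. The first three terms of (7), and all terms of (8), contribute at most $C\sqrt{\kappa/R^*}$.

- The law of $Z$ is invariant under permutations and sign changes. Row $i$ of $I-P$ has squared norm $1-P_{ii}$, so $\mathbb Ee_i^4\le3\kappa(1-P_{ii})^2\le3\kappa(1-P_{ii})$. Therefore
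$$\mathbb EZ_1^4=\frac n{m^2}\sum_i\mathbb Ee_i^4\le\frac{3\kappa n}m .$$
By Lemma A.1(c), the fourth term of (7) contributes at most $C\sqrt{\kappa n/(mR^*)}$.

- By (6), $\|\hat\sigma^2-1\|_{L^2}\le\sqrt{2\kappa/m}$. Also $\operatorname{tr}H\le\sqrt r\,\|H\|_F\le\sqrt{rR}$. The last term of (7) contributes at most $C\sqrt{\kappa r/(mR^*)}$.

Since $n/(mR^*)=\rho\delta^2$, this proves (i).

**Proof of (ii).** We have $\Delta=\xi^\top K\xi$ with $K=P-\frac rm(I-P)$. This matrix satisfies
$$\operatorname{tr}K=0,\qquad\|K\|_F^2=\frac{rn}m,\qquad K_{ii}=\frac nm\Big(P_{ii}-\frac rn\Big).$$
Thus $\ell=\sum_iK_{ii}^2/\|K\|_F^2\in[0,1]$, and (6) gives
$$\|\Delta\|_{L^2}/R^*=\delta\sqrt{2+(\kappa-3)\ell}.$$
Since $\sup_\lambda|\Delta|/R=|\Delta|/R^*$, the triangle inequality yields
$$\big|\mathrm{Err}(\mathrm{MLR}^+)-|\Delta|/R^*\big|\le\mathrm{Err}(\mathrm{MLR}^+-\Delta).$$
Now apply (i).

**Proof of (iii).** By Markov's inequality, both errors in (i) are at most $t$ with the stated probability. The point $\hat\lambda$ also minimizes $\mathrm{MLR}^+-\Delta$, so on this event $(1-t)R(\hat\lambda)\le(1+t)R^*$. Finally, $L(\hat\lambda)\le(1+t)R(\hat\lambda)$ and $\min_\lambda L\ge(1-t)R^*$. ∎

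### A.3 Proof of Theorem 4.1 and Corollary 4.2

Let $R'$ be the risk curve of $(\beta',\sigma')\in\mathcal N_\eta$, and let $\mu'=X\beta'$. Then $\sqrt{R'}$ is the Euclidean norm of the pair $(G\mu',\sigma'H)$. Its squared distance to $(G\mu,H)$ is at most $(\eta+\eta^2)R$. Hence
$$\big|\sqrt{R'(\lambda)/R(\lambda)}-1\big|\le\sqrt{2\eta}\qquad\text{for all }\lambda. \tag{9}$$

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $u$ have a continuously differentiable density on $[0,a]$ that vanishes at both endpoints and has Fisher information $J$. Suppose that, given $u$, the data follow a smooth nondegenerate Gaussian model with Fisher information $I(u)$. Then every estimator, possibly randomized, satisfies $\mathbb E(\hat u-u)^2\ge(\mathbb EI(u)+J)^{-1}$.

**A prior that exchanges noise for signal.** Let $a=\eta R^*/2$. Draw $u$ with density $30u^2(a-u)^2/a^5$ on $[0,a]$, for which $J=40/a^2$. Independently draw $\zeta\sim N(0,I_n)$, and set
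$$\mu'=\mu+\sqrt{u/r}\,P\zeta,\qquad\sigma'^2=1-u/n .$$
Since $R^*\le r\le n$, we have $u/n\le\eta/2$. On the event $\Omega=\{\|P\zeta\|^2\le2r\}$, these parameters therefore belong to $\mathcal N_\eta$. Chebyshev's inequality gives $\mathbb P(\Omega^c)\le2/r$.

Given $u$, the vector $Y-\mu$ is centered Gaussian with covariance $v_1P+v_2(I-P)$, where $v_1=1+um/(nr)$ and $v_2=1-u/n$. Thus
$$I(u)=\frac{m^2}{2n^2r\,v_1^2}+\frac m{2n^2v_2^2}\le\frac m{2nr(1-\eta)^2}=\frac1{2(1-\eta)^2(\delta R^*)^2}.$$
The van Trees inequality gives, for every $\hat u$,
$$\|\hat u-u\|_{L^2}\ge(1-\eta)R^*\Phi,\qquad\Phi=\Big(\frac1{2\delta^2}+\frac{160}{\eta^2}\Big)^{-1/2}. \tag{10}$$

**From the risk curve to $u$.** Fix $\lambda$. The risk at the random parameters is $R'(\lambda)=R(\lambda)+c_\lambda u+N$, where
$$c_\lambda=\frac{\|G\|_F^2}r-\frac{\|H\|_F^2}n\in[-1,1],\qquad N=2\sqrt{\frac ur}\langle G^2\mu,\zeta\rangle+\frac ur\big(\|G\zeta\|^2-\|G\|_F^2\big).$$
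The two terms of $N$ are centered and uncorrelated, so
$$\mathbb EN^2\le\frac{4aR(\lambda)+2a^2}r\le\Big(2\eta+\frac{\eta^2}2\Big)\frac{R(\lambda)^2}r .$$
Suppose $c_\lambda\ne0$. Given an estimator $F$, let $\hat u$ be the point of $[0,a]$ closest to $(F(\lambda)-R(\lambda))/c_\lambda$. Then
$$|c_\lambda|\,|\hat u-u|\le|F(\lambda)-R'(\lambda)|\,1_\Omega+|N|+a1_{\Omega^c}.$$
Take $L^2$ norms, divide by $R(\lambda)$, and apply (9) and (10):
$$\frac{|c_\lambda|R^*}{R(\lambda)}(1-\eta)\Phi\le(1+\sqrt{2\eta})^2\,\mathcal E_\eta(F)+\sqrt{\frac{2\eta+\eta^2/2}r}+\frac\eta{\sqrt{2r}}.$$
This also holds trivially if $c_\lambda=0$. For $\eta\le1/4$, the last two terms sum to at most $2\sqrt{\eta/r}$.

At $\lambda=0$, the factor $|c_\lambda|R^*/R(\lambda)$ equals $\rho r/n$. At a minimizer of $R$, we have $\|H\|_F^2\le\rho r$ and hence $\|G\|_F\ge\sqrt r(1-\sqrt\rho)$. There the factor is at least $(1-\sqrt\rho)^2-\rho r/n$. Taking the better of these two choices proves the theorem. ∎

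**Proof of Corollary 4.2.** By (9), the values of $\delta$ and $\rho$ on $\mathcal N_\eta$ are within constant factors of their values at the center. These factors tend to $1$ if $\eta\to0$. All the upper bounds thus follow from Theorem 3.1(ii) with $\kappa=3$.

For the lower bounds, note that
$$c_*\ge\tfrac12(1-\sqrt\rho)^2,\qquad\rho^2\delta^2=\frac1r+\frac1m. \tag{11}$$

For (i), pass to a subsequence on which $\delta$ is bounded away from zero. Where $\rho\le1/2$, the first relation in (11) bounds $c_*$ from below. Where $\rho>1/2$, the second forces $m$ to be bounded, so $r/n\to1$ and $c_*\ge\rho r/n$ is again bounded below. Theorem 4.1 gives $\liminf\mathcal E_\eta>0$ on the subsequence.

For (ii) and (iii), we have $\Phi\sim\sqrt2\,\delta$. By (11), $\sqrt{\eta/r}\le\sqrt\eta\,\delta=o(\delta)$. Hence $\mathcal E_\eta\ge(\sqrt2\,c_*-o(1))\,\delta$. In case (ii), $c_*$ is bounded away from zero, and in case (iii), $c_*\to1$. ∎

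### A.4 Proof of Lemma A.1

Reparametrize the path as $(A_t)_{0\le t\le1}$, nondecreasing with $A_0=0$. We first prove unweighted bounds on an arbitrary interval $[0,T]$.

**Step 1: chaining.** This is Kolmogorov's dyadic argument, combined with the geometry of ordered smoothers used by Kneip (1994) and Bellec and Yang (2020).

Call a continuous curve $(c_t)$ in a Euclidean space *expanding* if $c_0=0$ and $\langle c_s,c_t-c_s\rangle\ge0$ for $s\le t$. For such a curve,
$$\|c_t-c_s\|^2\le\|c_t\|^2-\|c_s\|^2. \tag{12}$$
Let $\Psi$ be a random linear form with $\|\Psi(c)\|_{L^4}\le b\|c\|$ for all $c$. Then
$$\Big\|\sup_{t\le T}|\Psi(c_t)|\Big\|_{L^4}\le7b\|c_T\|. \tag{13}$$

To see this, assume $c_T\neq0$. By (12), the curve can be indexed by $\|c_t\|^2/\|c_T\|^2\in[0,1]$. Each of its $2^j$ dyadic increments at level $j$ then has norm at most $2^{-j/2}\|c_T\|$. The maximum of $|\Psi|$ over these increments has $L^4$ norm at most $2^{-j/4}b\|c_T\|$. Every dyadic point is reached from $0$ with at most one increment per level, and $\sum_{j\ge0}2^{-j/4}<7$. Continuity gives (13).

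The following curves are expanding:

- $A_tv$, because $A_s$ and $A_t-A_s$ commute and are positive semidefinite;
- $\Lambda A_t\Lambda$ for diagonal $\Lambda$, because positive semidefinite matrices have nonnegative Frobenius inner product;
- $(d_i(A_t)_{ii})_{i\in J}$ for any reals $d_i$ and any index set $J$, because the diagonal entries are nonnegative and nondecreasing.

**Step 2: linear terms.** For i.i.d. centered $x_i$, expansion gives
$$\mathbb E\langle c,x\rangle^4\le3k\|c\|^4. \tag{14}$$
By (13), the supremum of $|\langle A_tv,x\rangle|$ on $[0,T]$ has $L^2$ norm at most $Ck^{1/4}\|A_Tv\|$.

**Step 3: off-diagonal terms.** For i.i.d. centered $x_i$, put $\Psi(\Gamma)=\sum_{i\ne j}\Gamma_{ij}x_ix_j$. This is four times the average of $\sum_{i\in J,j\notin J}\Gamma_{ij}x_ix_j$ over all subsets $J\subseteq\{1,\dots,n\}$.

For fixed $J$, apply (14) conditionally on $(x_j)_{j\notin J}$, then Minkowski's inequality, then (14) again:
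$$\mathbb E\Big(\sum_{i\in J,j\notin J}\Gamma_{ij}x_ix_j\Big)^4\le3k\,\mathbb E\Big(\sum_{i\in J}\Big(\sum_{j\notin J}\Gamma_{ij}x_j\Big)^2\Big)^2\le(3k)^2\|\Gamma\|_F^4 .$$
So (13) applies with $b=4\sqrt{3k}$. In case (b), the supremum of the off-diagonal part therefore has $L^2$ norm at most $C\sqrt k\|A_T\|_F$.

In case (c), multiply the coordinates of $x$ by independent uniform signs, which preserves the law. Condition on $x$, and apply the bound just proved to the signs and the curve $\Lambda A_t\Lambda$ with $\Lambda=\operatorname{diag}(x)$. Since $\mathbb E\|\Lambda A_T\Lambda\|_F^2\le k\|A_T\|_F^2$, we obtain the same bound.

**Step 4: diagonal terms.** In both (b) and (c), the vector $x$ is exchangeable. Let $y_i=x_i^2-\|x\|^2/n$, so that $\sum_iy_i=0$. Independently of $x$, draw a uniform involution $\tau$ made of $\lfloor n/2\rfloor$ disjoint transpositions, and put
$$d_i=y_i-y_{\tau(i)}=x_i^2-x_{\tau(i)}^2 .$$
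Then $\mathbb E[d_i\mid x]$ equals $\frac n{n-1}y_i$ for even $n$ and $y_i$ for odd $n$. By Jensen's inequality,
$$\Big\|\sup_{t\le T}\Big|\sum_i(A_t)_{ii}y_i\Big|\Big\|_{L^2}\le\Big\|\sup_{t\le T}\Big|\sum_i(A_t)_{ii}d_i\Big|\Big\|_{L^2}.$$

Fix $\tau$. Split its non-fixed points into two sets, each containing one element of every pair. For either set $J$, the law of $(d_i)_{i\in J}$ is invariant under sign changes, because swapping the two coordinates of a pair preserves the law of $x$.

Insert independent signs, condition on $d$, and use (13) and (14). Since $\mathbb Ed_i^2\le2k$, the contribution of $J$ is at most
$$C\Big(\sum_{i\in J}(A_T)_{ii}^2\,\mathbb Ed_i^2\Big)^{1/2}\le C\sqrt k\,\|A_T\|_F .$$
In case (b), replacing $\|x\|^2/n$ by $\mathbb Ex_1^2$ costs at most $\sqrt{k/n}\operatorname{tr}A_T\le\sqrt k\|A_T\|_F$ in $L^2$.

**Step 5: weights.** Let $V_t$ be the numerator in the relevant part of the lemma. In case (a), set $\phi(t)=\|A_tv\|^2$ and $b=Ck^{1/4}$. In cases (b) and (c), set $\phi(t)=\|A_t\|_F^2$ and $b=C\sqrt k$.

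Each set $\{\phi\le z\}$ is an interval $[0,T]$, so Steps 2–4 give $\|\sup_{\phi\le z}V_t\|_{L^2}\le b\sqrt z$. On the set $\{2^jw_0\le w<2^{j+1}w_0\}$ we have $\phi\le2^{j+1}w_0$. Summing over these sets,
$$\Big\|\sup_t\frac{V_t}{w(t)}\Big\|_{L^2}\le\sum_{j\ge0}\frac{b\sqrt{2^{j+1}w_0}}{2^jw_0}\le\frac{5b}{\sqrt{w_0}}.\qquad∎$$
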